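# Almost Sure Global Regulation of a Class of Unknown Positive Systems from Sparse, Delayed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mailleret, Gouzé and Bernard proved that the positive system $\dot x=uf(x)+c\psi(x)$, with unknown rate $\psi$, is globally stabilized by $u=\gamma\psi(x)$. They need $\psi(x)$ to be measured continuously and without delay, and $\dot x=\gamma f(x)+c$ to be strongly positive and globally asymptotically stable. We show that isolated, noise-free readings suffice to reach the same equilibrium, however rare they are and whatever their unknown constant delay. Our controller is randomized and knows nothing of the system but $\gamma$. Under a growth condition and a nondegeneracy condition on the linearization, it gives almost sure exponential convergence from every strongly positive state, and it settles on a linear law that is locally exponentially stabilizing. The global stability hypothesis is weakened as well. We prove that neither added condition can be deleted from this statement, and that no deterministic controller can replace ours. A variant uses sparse readings of a second output to regulate it exactly to a set point that is attained uniquely and nondegenerately.

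**Keywords:** positive systems, unknown systems, sampled measurements, delay, global regulation.

## 1 Introduction

Many biological and chemical processes are positive systems driven by a flow rate $u$ and by a reaction whose rate $\psi$ is poorly known. For a class of such systems, Mailleret, Gouzé and Bernard [13] showed that a flow proportional to the measured rate is globally stabilizing. This extended a result on bioreactors [12]; see [2, 16] for related models. Their proof factors $\psi(x(t))$ out of the closed loop, so it needs the current rate at every instant.

In this paper we remove that requirement. Delayed feedback of the rate has been studied for a particular bioreactor and restricted delays [1]. Predictors handle long delays and sampling [9, 10], but they use the model and the value of the delay. For unknown nonlinearities, slow sampling can make stabilization impossible [5]. We know of no earlier result for the class of [13] that allows arbitrarily rare readings or arbitrary delays. We allow both, with model and delay unknown. The price is a growth condition, a nondegeneracy condition, and a randomized controller that converges almost surely.

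Trying linear laws until one passes a test is the principle of Mårtensson's universal regulator [14, 7]. Townley [18] studied whether the final law of such a scheme is stabilizing. Random sampling against aliasing [17] and noise against unstable equilibria [15] are also classical ideas. The specific difficulty here is that a failed trial may leave the unmeasured state very large, or very near a part of the boundary where the reaction stops. Our main tool is a recovery procedure that always terminates and that returns the state to a fixed compact subset of the open orthant, with probability bounded below.

Section 2 recalls the theorem of [13]. Section 3 gives our main result, its set point version, and two impossibility results. Section 4 gives conditions that are easy to check. Section 5 treats the three examples of [13] and a fourth, on which the proportional law fails.

## 2 Preliminaries

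### 2.1 Notations

- $x\gg0$ ($x$ is *strongly positive*) means that all components of $x$ are positive.
- $Df$ is the Jacobian of $f$, $\mathcal L_fV=DV\,f$, and $s^+=\max(s,0)$.
- A matrix is *Hurwitz* (resp. *Schur*) if its eigenvalues have negative real part (resp. modulus less than one).
- $K$ denotes a finite constant that may change from line to line.

The functions defining a system are $C^1$ on a neighbourhood of $\mathbb R^n_+$. GAS stands for globally asymptotically stable.

### 2.2 Positivity and the proportional law

A system $\dot x=g(x)$ is *positive* (resp. *strongly positive*) if $g_i(x)\ge0$ (resp. $>0$) whenever $x\in\mathbb R^n_+$ and $x_i=0$. Consider
$$\dot x=uf(x)+c\psi(x),\qquad y=\psi(x),\tag{1}$$
with $c\in\mathbb R^n$, scalar input $u\ge0$ and scalar output $y$.

**Hypotheses H1** [13].

1. $\psi(x)>0$ for $x\gg0$, and $c_i\psi(x)\ge0$ when $x_i=0$.
2. The system $\dot x=f(x)$ is positive.
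3. There is $\beta_m\ge0$ such that, for all $\beta>\beta_m$, the system $\dot x=\beta f(x)+c$ is strongly positive and has an equilibrium $x^\star_\beta\gg0$ that is GAS on $\mathbb R^n_+$.

Theorem 1 of [13] states that under H1, for $\gamma>\beta_m$, the law $u=\gamma y$ makes $x^\star_\gamma$ GAS on $\operatorname{int}\mathbb R^n_+$.

## 3 Main result

### 3.1 The considered class of systems

We keep system (1), but $y$ is now available only through *readings*. A reading at time $t$ returns $y(t-d)$, where $d\ge0$ is constant and unknown. As a default sensor value we set $y(t)=1$ for $t\le0$. Fix $\gamma>0$. (The name H2 is kept for the second set of hypotheses of [13], recalled in Section 4.)

**Hypotheses H3.**

1. H1-1 and H1-2 hold.
2. The system $\dot x=\gamma f(x)+c$ is strongly positive and has an equilibrium $x^\star\gg0$.
3. From any $x_0\gg0$, any neighbourhood of $x^\star$ can be reached by (1) with a piecewise continuous input $u\ge0$.
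4. $\{x^\star\}$ is the only nonempty compact invariant set of $\dot x=\gamma f(x)+c$ in $\mathbb R^n_+$ on which $\psi$ is a positive constant.
5. (Nondegeneracy.) With $J=Df(x^\star)$ and $C=D\psi(x^\star)$, the matrix $J$ is invertible, $(J,c)$ is stabilizable and $(C,J)$ is detectable.
6. (Growth.) There are $a,b>0$ and a radially unbounded $C^1$ function $V\ge0$ on $\mathbb R^n_+$ with
$$\mathcal L_fV\le b-aV,\qquad \mathcal L_cV\le b,\qquad \psi\,\mathcal L_cV\le b(1+V).$$

If H1 holds and $\gamma>\beta_m$, then H3-1 to H3-4 hold with $x^\star=x^\star_\gamma$. Indeed, H3-3 follows from the theorem of [13], and a GAS equilibrium is the only nonempty compact invariant set. We write $u^\star=\gamma\psi(x^\star)$.

### 3.2 The control procedure

Fix $h>0$, as large as desired. The controller runs in *episodes*, the first starting at time $0$. For each episode it draws, independently of each other and of the past:

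- $T\in[h,\infty)$, with a positive density;
- $\eta$, uniform in $(0,1)$;
- a *profile*, that is, a positive step function with finitely many steps of rational lengths and values, each profile having positive probability;
- a triple $(m,p,q)$, where each integer $m\ge2$ has positive probability and $p,q$ are independent standard Gaussian vectors in $\mathbb R^m$.

These laws are the same in every episode. A *period* is an interval $[s,s+T)$. A *spot reading* is taken at an independent, uniformly distributed instant of a period. An episode starting at $t_0$ has four consecutive phases.

**Flush.** Apply $u=1+t_0^2$ during one period.

**Start-up.** Let $I_0,I_1,\dots$ be the following periods, and apply $u=0$ on $I_0\cup I_1$. For $k\ge1$, take a spot reading $z_k$ in $I_k$. If $z_k\ge\eta$ or $z_1+\dots+z_k\ge1$, apply $u=0$ on $I_{k+1}$, and end the phase at the end of $I_{k+1}$. Otherwise apply on $I_{k+1}$ the value
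$$u_k=\frac{\gamma}{k(k+1)}\sum_{j=1}^k jz_j.\tag{2}$$

**Steering.** Apply the profile.

**Regulation.** Indices are reset. Let $r_0$ be the current time, $r_k=r_0+kT$, $u_{-1}$ the last value of the profile, and $\zeta_0=0\in\mathbb R^m$. At time $r_k$ take a reading $y_k$ and set
$$\varepsilon_k=\gamma y_k-u_{k-1},\qquad u_k=u_{k-1}+e_1^\top\zeta_k,\qquad \zeta_{k+1}=(S+pe_1^\top)\zeta_k+q\varepsilon_k+\eta2^{-k}w_k.\tag{3}$$
Here $e_1$ is the first basis vector, $S$ is the shift matrix with ones just above the diagonal, and the *dithers* $w_k$ are independent and uniform in $[-1,1]^m$. If
$$u_k<\eta\qquad\text{or}\qquad\sum_{0\le j\le k}\big(|\zeta_j|+|\varepsilon_j|\big)+\sum_{0\le j<k}|z_j-y_j|>1,\tag{4}$$
start a new episode. Otherwise apply $u_k$ on $[r_k,r_{k+1})$ and take a spot reading $z_k$ there.

The procedure depends only on $\gamma$ and $h$. Its input is nonnegative and piecewise constant. Each reading lies in a period, and each period contains at most two. Hence any time window of length $h$ contains at most four readings.

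### 3.3 Main result

**Theorem 1.** *Let $\gamma,h>0$ and let system (1) satisfy H3. For every delay $d\ge0$ and every $x(0)\gg0$, the controlled solution exists and is strongly positive for all $t\ge0$. With probability one:*

1. *there is a last episode, and its regulation phase lasts forever;*
2. *the linear law (3) of this phase, without dither, makes $(x,u,\zeta)=(x^\star,u^\star,0)$ locally exponentially stable for the sampled, delayed loop;*
3. *$x(t)\to x^\star$ and $u(t)\to u^\star$ exponentially fast, with random constants.*

The proof rests on five lemmas. The first three use only H3-1, H3-6 and the strong positivity in H3-2.

**Lemma 1.** *The solution exists for all $t\ge0$, stays strongly positive, and satisfies $V(x(t))\le Ke^{bt}$ with $K$ deterministic. Moreover, let $g:\mathbb R_+\to[0,1]$ be Borel. Almost surely, if a start-up or regulation phase lasts forever and $\sum g(z_k)<\infty$, then $\int_0^\infty g(y)\,dt<\infty$.*

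**Proof (Lemma 1).** H3-6 gives
$$\dot V\le u(b-aV)+b\min(y,1+V).\tag{5}$$
So $\dot V\le b(1+V)$ whenever $V\ge b/a$, which gives the bound on $V$. On bounded sets, H3-1 and the Lipschitz property give
$$\dot x_i\ge-K(1+u)x_i,\qquad\text{and}\qquad \dot x_i\ge-Kux_i+c_iy.\tag{6}$$
Hence the solution stays strongly positive. Episodes last at least $h$, so they do not accumulate.

The input on a period is fixed when the period begins. Given the past, the mean of $g(z_k)$ is therefore the average of $g(y(t-d))$ over that period. By Lévy's conditional Borel–Cantelli lemma [3, Ch. VII], an adapted series with terms in $[0,1]$ and the series of its conditional means almost surely converge together. This proves the last claim. ∎

**Lemma 2.** *Almost surely, every start-up phase ends.*

**Proof (Lemma 2).** Suppose one does not end, so that $\sum z_k\le1$. From (2),
$$\sum_{k\ge l}u_k=\gamma\sum_{j\ge1}\min(1,j/l)\,z_j,\qquad (k-1)(u_k-u_{k-1})=\gamma z_k-2u_k.\tag{7}$$
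Thus $u$ is integrable. By Lemma 1, so is $\min(y,1)$, outside a null event. Since $\min(y,1+V)\le\min(y,1)(1+V)$, inequality (5) and Gronwall's lemma show that $x$ is bounded. Then $y$ and $\dot x$ are integrable, and $x$ tends to a point $\bar x$ with $\psi(\bar x)=0$.

The set $Z=\{i:\bar x_i=0\}$ is therefore nonempty. The second inequality in (6) shows that $c_i<0$ for all $i\in Z$. Define the finite quantities
$$U(t)=\int_t^\infty u,\qquad Y(t)=\int_t^\infty y,\qquad W(t)=\int_t^\infty|\dot y|.$$
All estimates below are for large $t$.

We first bound $Y$ in terms of $W$. Take $i\in Z$. By strong positivity there is $\gamma'\in(0,\gamma)$ with $\gamma'f_i(x(t))\ge|c_i|$. Integrating $\dot x_i$ gives $0>-x_i(t)\ge|c_i|(U/\gamma'-Y)$, that is,
$$U\le\gamma'Y.\tag{8}$$
Write $I_k-d=[a_k,a_{k+1})$, so that $z_k$ is a value of $y$ on this interval. By (7) and the error bound for Riemann sums,
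$$U(a_l)\ge T\sum_{k\ge l}u_k\ge\gamma T\sum_{k\ge l}z_k\ge\gamma\big(Y(a_l)-TW(a_l)\big).$$
With (8), this gives $Y(a_l)\le KW(a_l)$. For $a_{l-1}<t\le a_l$ we have $Y(t)\le Y(a_l)+T(y(t)+W(t))$. Hence
$$Y\le K(y+W).\tag{9}$$

We now bound $W$. The function $\psi$ attains its minimum over $\mathbb R^n_+$ at $\bar x$. So $\partial_i\psi(\bar x)$ vanishes for $i\notin Z$ and is nonnegative for $i\in Z$. Consequently $\mu=-D\psi(\bar x)c$ is nonnegative, and $\mu=0$ forces $D\psi(\bar x)=0$. Set $e=\mu y-D\psi(\bar x)f(\bar x)\,u$. Then
$$\dot y=-e+o(u+y).$$

If $\mu=0$, then $e\equiv0$. If $\mu>0$, then $\dot e=-\mu e+o(u+y)$ between the jumps of $u$. By (7),
$$\sum_{k\ge l}|u_k-u_{k-1}|\le\frac3{l-1}\sum_{k\ge l}u_k,$$
so the jumps of $e$ after time $t$ have total size $o(U(t))$. Integrating the differential inequality for $|e|$ and using (8), we get $\mu\int_t^\infty|e|\le|e(t)|+o(Y(t))$. In both cases,
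$$W\le K(u+y)+o(Y).\tag{10}$$

Inequalities (8)–(10) yield $U+Y\le K(u+y)=-K\frac{d}{dt}(U+Y)$, so $U$ decays exponentially. But (7) gives $U(a_l)\ge\gamma Tz_1/l$ with $z_1>0$, a contradiction. ∎

**Lemma 3.** *Let $\max(d,h)<T_1<T_2$. There are $\bar t$ and $\eta_0\in(0,1)$ such that, for each $\eta_1\in(0,\eta_0)$, some compact set $\mathcal K\subset\operatorname{int}\mathbb R^n_+$ has the following property. An episode with $t_0\ge\bar t$, $T\in[T_1,T_2]$ and $\eta\in[\eta_1,\eta_0]$ ends its start-up in $\mathcal K$ with probability at least $1/2$, conditionally on the past and on its parameters.*

**Proof (Lemma 3).** Consider first the flush, where $u=1+t_0^2$. If $au\ge2b$, then (5) gives $\dot V\le-auV/2+2bu$. Since $V(x(t_0))\le Ke^{bt_0}$, for large $t_0$ we have $V\le R:=1+4b/a$ throughout the second half of the flush.

Let $\Omega=\{V\le R+1\}$. If $c_i\le0$, strong positivity gives $f_i>0$ on the face $x_i=0$. So there is $\kappa>0$ such that $f_i\ge\kappa$ on $\Omega\cap\{x_i\le2\kappa\}$ for all such $i$. On that set $\dot x_i\ge\kappa u-K$. Hence, for $t_0\ge\bar t$ with $\bar t$ large, the flush ends at a time $t_1$ at which $V\le R$, and $x_i\ge2\kappa$ whenever $c_i\le0$.

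During the start-up we have $u\le\gamma$ and $\int u\le\gamma T$, by (2). Put $\tau(t)=\int_{t_1}^ty$. Fix $\tau_0>0$ with $b\tau_0\le1$, $|c|\tau_0\le\kappa$ and $\tau_0\le h/2$. As long as $\tau\le\tau_0$, we get from (5), (6) and the choice of $\kappa$:
$$x\in\Omega,\qquad x_i\ge\kappa\ \text{ if }c_i\le0,\qquad x_i\ge c_i\tau e^{-K\gamma T_2}\ \text{ if }c_i>0.$$
By (5) and (6) again, each $\sigma\in(0,\tau_0]$ has a compact set $\mathcal K_\sigma\subset\operatorname{int}\mathbb R^n_+$ such that, for times $s,t$ of the start-up (its end included),
$$\tau(s)\in[\sigma,\tau_0],\quad s\le t\le s+5T_2\quad\Longrightarrow\quad x(t)\in\mathcal K_\sigma.\tag{11}$$
Choose $\eta_0\in(0,1)$ with $\eta_0\le\min_{\mathcal K_{\tau_0}}\psi$.

Write $z_k=y(s_k)$ with $s_k\in I_k-d$; note that $s_k\ge t_1$. Call this reading *early* if $\tau(s_k)\le\tau_0$. Conditioning on the past period by period, we see that the expected sum of the early readings is at most
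$$\frac1T\,\mathbb E\int_{t_1}^\infty y\,\mathbf 1_{\{\tau\le\tau_0\}}\,dt\le\frac{\tau_0}{T}\le\frac12.$$
By Markov's inequality and Lemma 2, with probability at least $1/2$ this sum is less than $1$ and the phase ends. On this event, let $z_k$ be the last reading. The phase ends at a time $t_e\in[s_k+h,s_k+3T]$.

Suppose $z_k$ is early. Then all readings are early, so the stopping rule gives $z_k\ge\eta_1$. While $\tau\le\tau_0$ we have $|\dot y|\le K$. Hence $\tau(s_k+h)\ge\sigma$ for a constant $\sigma=\sigma(\eta_1)\in(0,\tau_0]$. Some $s\in[s_k,s_k+h]$ thus has $\tau(s)\in[\sigma,\tau_0]$, and (11) gives $x(t_e)\in\mathcal K_\sigma$.

Otherwise, let $z_j$ be the first reading that is not early. Then $\tau(s)=\tau_0$ for some $s\in[s_j-2T,s_j]$. By (11), $z_j\ge\eta_0\ge\eta$, so $j=k$ and $t_e\le s+5T$. Again $x(t_e)\in\mathcal K_\sigma$. We take $\mathcal K=\mathcal K_\sigma$. ∎

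We turn to the regulation phase. Take an integer $\nu\ge2$ with $(\nu-1)T\ge d$, and set
$$\xi_k=\big(x(r_{k-\nu})-x^\star,\ u_{k-\nu}-u^\star,\dots,u_{k-1}-u^\star\big),\qquad X_k=(\xi_k,\zeta_k).$$
For $k\ge\nu$ and near the origin, $\xi_{k+1}$ is a $C^1$ function of $\xi_k$ and $v_k=u_k-u_{k-1}$, and $\varepsilon_k$ is a $C^1$ function of $\xi_k$. Write their linearizations as $F\xi_k+Gv_k$ and $E\xi_k$. The loop then reads
$$X_{k+1}=\Phi(X_k)+\eta2^{-k}(0,w_k),\qquad\Phi(0)=0,\qquad M:=D\Phi(0)=\begin{pmatrix}F&Ge_1^\top\\ qE&S+pe_1^\top\end{pmatrix}.\tag{12}$$

**Lemma 4.** *For all but countably many $T$:*

1. *$(F,G)$ is stabilizable and $(E,F)$ is detectable;*
2. *$M$ is Schur for some $(m,p,q)$;*
3. *for each $m\ge2$ and almost all $(p,q)$, $M$ has no eigenvalue of modulus one.*

**Proof (Lemma 4).** The linearization of (1) has matrices $A=u^\star J+cC$ and $B=f(x^\star)=-c/\gamma$. By H3-5, $(A,B)$ is stabilizable and $(C,A)$ is detectable. As in [8], we exclude the countably many $T$ for which $\lambda\mapsto e^{\lambda T}$ is not injective on $\operatorname{spec}(A)\cup\{0\}$. Then $A$ is a polynomial in $e^{AT}$, so the two matrices have the same left and right eigenvectors. Also, $\Gamma=\int_0^Te^{As}ds$ is invertible. We have
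$$F(x,u_1,\dots,u_\nu)=(e^{AT}x+\Gamma Bu_1,\ u_2,\dots,u_\nu,u_\nu),$$
and $G$ is the last basis vector. The Hautus test shows that $(e^{AT},\Gamma B)$ is stabilizable. The increments $v_k$ let us choose all future inputs freely, so $(F,G)$ is stabilizable too.

Let $\xi=(x,u_1,\dots,u_\nu)$ be an eigenvector of $F$ with eigenvalue $z$, where $|z|\ge1$.

- If $z\ne1$, all $u_j$ vanish and $Ax=\lambda x$ with $\operatorname{Re}\lambda\ge0$. Then $E\xi=\gamma e^{\lambda(\nu T-d)}Cx\neq0$.
- If $z=1$, all $u_j$ equal some $u$, and $\Gamma(Ax+Bu)=0$. The linearized state is then constant, so $E\xi=\gamma Cx-u$ and
$$0=Ax+Bu=u^\star Jx+c\,E\xi/\gamma.\tag{13}$$
As $J$ is invertible, $E\xi=0$ would give $x=0$ and $u=0$.

This proves item 1.

Next, $\det(zI-M)=P(z)\Delta(z)-Q(z)N(z)$, where
$$P=z^m-\sum_ip_iz^{m-i},\quad Q=\sum_iq_iz^{m-i},\quad\Delta=\det(zI-F),\quad N=E\operatorname{adj}(zI-F)G.$$
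By item 1 there is a strictly proper, observer-based stabilizing controller of order $m=n+\nu$. Taking its characteristic polynomial for $P$ and its numerator for $Q$ proves item 2.

By item 1 again, $\Delta$ and $N$ have no common zero on the unit circle. Let $0<\theta<\pi$. The numbers $1$ and $e^{i\theta}$ span $\mathbb C$ over $\mathbb R$, so the affine map $(p,q)\mapsto\det(e^{i\theta}I-M)$ is onto $\mathbb C$. Its zeros $(\theta,p,q)$ thus form a manifold of dimension $2m-1$, whose projection to the $(p,q)$-space is null. Each of the roots $z=\pm1$ occurs only on a hyperplane. This proves item 3. ∎

**Lemma 5.** *Almost surely, if a regulation phase lasts forever, then conclusions 2 and 3 of Theorem 1 hold.*

**Proof (Lemma 5).** We first show convergence. Since (4) never holds, $\zeta_k\to0$ and $u_k$ tends to some $\bar u\ge\eta$. Moreover $y_k$ and $z_k$ tend to $\bar y=\bar u/\gamma$. Apply Lemma 1 to the indicators of the complements of rational intervals. Almost surely, the set $\{t\ge0:|y(t)-\bar y|>\delta\}$ then has finite measure for every $\delta>0$. By (5),
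$$\dot V\le K+\big(b\,\mathbf 1_{\{y>\bar y+1\}}-a\eta\big)V,$$
so $x$ is bounded. Hence $y$ is Lipschitz in time, and therefore $y\to\bar y$.

It follows that $\dot x=\bar y\,(\gamma f(x)+c)+o(1)$. By the Arzelà–Ascoli theorem, applied to the time translates of $x$, the limit set of $x$ is invariant for $\gamma f+c$. It is compact, and $\psi=\bar y>0$ on it. H3-4 now gives $x\to x^\star$. So $\bar u=u^\star$ and $X_k\to0$.

We now show that $M$ is almost surely Schur on this event. Condition on everything that precedes the phase and on its parameters. By Lemma 4 we may assume that $(F,G)$ is stabilizable and that $M$ is hyperbolic. Suppose $M$ is not Schur.

Some coordinate vector $e$ of the $\zeta$-space has a nonzero unstable component. Otherwise, a left eigenvector of $M$ for an unstable eigenvalue $z$ would have the form $(\ell,0)$. This would give $\ell F=z\ell$ and $\ell G=0$, contradicting stabilizability.

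Take norms for which $M$ contracts its stable subspace and expands its unstable one. Matrices near $M$ preserve the cone $|X^s|\le|X^u|$ and expand $|X^u|$ uniformly on it. Some iterate $M^je$ is interior to this cone. So there is $\delta>0$ such that $M_k\cdots M_1e$ is unbounded whenever $\|M_k-M\|\le\delta$ for all $k$. Let $\mathcal B$ be a ball about $0$ on which $\|D\Phi-M\|\le\delta$.

Let (3) run regardless of (4). Fix $l\ge\nu$ and all dithers except the $e$-component of $w_l$. At most one value of this component gives $X_k\in\mathcal B$ for all $k\ge l$. Indeed, by the mean value formula, the difference of two such sequences would be a nonzero multiple of an unbounded product as above. By Fubini's theorem and a union over $l$, the event $X_k\to0$ has probability zero.

So $M$ is almost surely Schur, which is conclusion 2. In a suitable norm, $|X_{k+1}|\le\theta|X_k|+K2^{-k}$ for large $k$, with $\theta<1$. Thus $X_k$ decays exponentially, and Gronwall's lemma extends the decay to the times between the $r_k$. ∎

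**Proof (Theorem 1).** By Lemmas 1, 2 and 5, it remains to show that there are almost surely finitely many episodes.

By Lemma 4, choose $T>\max(d,h)$ and $(m,p,q)$ such that $M$ is Schur, with $\nu=2$. The Jacobian $D\Phi$ is jointly continuous in $X$ and $(T,p,q)$. Hence there are a norm, a ball about $0$, a number $\theta<1$ and a compact neighbourhood $\mathcal U$ of these parameters such that $|\Phi(X)|\le\theta|X|$ on the ball, for all parameters in $\mathcal U$. We take $\mathcal U$ small enough that $T$ ranges over an interval $[T_1,T_2]$ as in Lemma 3.

Call a steering phase *$\delta$-good* if its last step has length at least $2T_2$, and $|u-u^\star|<\delta$ and $|x-x^\star|<\delta$ throughout that step. Then (12) holds from $k=0$, with $|X_0|\le K\delta$. For parameters in $\mathcal U$ and small $\delta,\eta$, the sequence $X_k$ stays in the ball and
$$\sum_k|X_k|\le K(\delta+\eta).$$
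Each of $|\zeta_k|$, $|\varepsilon_k|$, $|z_k-y_k|$ and $|u_k-u^\star|$ is at most $K|X_k|$. So we can fix $\delta,\bar\eta>0$ such that, for $\eta\le\bar\eta$, test (4) is never triggered after a $\delta$-good steering.

Take $\eta_1=\frac12\min(\eta_0,\bar\eta)$ and the corresponding set $\mathcal K$ of Lemma 3. From any point of $\mathcal K$, H3-3 gives an input that leads arbitrarily near $x^\star$. Approximate it in $L^1$ by uniformly bounded profiles, and append a step of rational length at least $2T_2$ with a rational value near $u^\star$. By continuous dependence, we obtain a profile that is $\delta$-good on a neighbourhood of that point. Finitely many such neighbourhoods cover $\mathcal K$. The probability that the profile is $\delta$-good is therefore bounded below on $\mathcal K$.

Consider an episode with $t_0\ge\bar t$. With a fixed positive probability, it draws the chosen $m$, parameters in $\mathcal U$, and $\eta\in[\eta_1,2\eta_1]$. Its start-up then ends in $\mathcal K$ with probability at least $1/2$. The profile is independent of all this. So the episode is the last one with conditional probability at least some constant $\pi_0>0$.

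Episode $j$ starts no earlier than $(j-1)h$. The number of episodes thus has a geometric tail and is almost surely finite. ∎

**Remark 1.** The controller uses none of $n$, $f$, $c$, $\psi$, $V$, $d$ or $x^\star$. The relation $u=\gamma y$ survives in two weak forms: as a delayed balance in (2), and as the error integrated by (3).

### 3.4 Regulation to a prescribed set point

When $f$ and $c$ are uncertain, so is $x^\star_\gamma$. The discussion in [13] asks for a general adaptive correction of this bias from slowly sampled additional measurements. Our procedure provides one.

Let $\phi(x)$ be a second scalar output, with $\phi$ unknown, and let $\rho$ be its set point. This output is read only at the times $r_k$, with its own unknown delay $d'\ge0$ and an arbitrary default value. We change the regulation phase as follows.

- Draw also an independent standard Gaussian $\alpha$, and use
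$$\varepsilon_k=\phi(x(r_k-d'))-\rho+\alpha(y_k-y_{k-1}),\qquad y_{-1}:=y_0.$$
- Add $|y_j-y_{j-1}|+(\gamma y_j-u_{j-1})^+$ to each term of the first sum in (4).
- Start a new episode also when $y_k<\eta$.

**Theorem 2.** *Assume H1, H3-6 and $\gamma>\beta_m$. Suppose that exactly one $\beta\ge\gamma$ satisfies $\phi(x^\star_\beta)=\rho$. Suppose also that, at $x^\star=x^\star_\beta$, H3-5 holds and $D\phi(x^\star)J^{-1}c\ne0$. Then, for all $d,d'\ge0$ and $x(0)\gg0$, the conclusions of Theorem 1 hold for the modified procedure, with $u^\star=\beta\psi(x^\star)$. In particular, almost surely $\phi(x(t))\to\rho$ exponentially, although $\beta$ is unknown.*

**Proof.** Lemmas 1 to 3 are unchanged. Choose $\nu$ with $(\nu-1)T\ge\max(d,d')$.

Apply Lemma 4 with $\beta$ in place of $\gamma$. It shows that $(F,G)$ is stabilizable and that $F$ is detectable from a scalar output. The eigenspaces of $F$ with $|z|\ge1$ are therefore lines. We evaluate the new linearized error on each.

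- For $z\ne1$ it is affine in $\alpha$, with slope $(1-1/z)e^{\lambda(\nu T-d)}Cx\ne0$.
- For $z=1$ it equals $D\phi(x^\star)x$. This is nonzero, since by (13) $x$ is a nonzero multiple of $J^{-1}c$.

So detectability, and with it the rest of Lemma 4, holds for all but finitely many $\alpha$.

In Lemma 5, the new test gives $u_k\to\bar u$ and $y_k,z_k\to\bar y\ge\eta$, with $\beta'=\bar u/\bar y\ge\gamma$. The same argument and H1-3 give $x\to x^\star_{\beta'}$. Then $\varepsilon_k\to0$ forces $\beta'=\beta$, and the rest of that proof is unchanged.

In the proof of Theorem 1, take $T>\max(d,d',h)$ and include $\alpha$ among the parameters. The point $x^\star_\beta$ satisfies H3-3 by [13]. The new terms of the test are at most $K|X_k|$, because $\beta\ge\gamma$. Also, $y_k$ stays near $\psi(x^\star)>0$. Finally, the convention for $y_{-1}$ changes $X_1$ only by $O(|X_0|)$. ∎

### 3.5 Comments on Hypotheses H3

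Only H3-5 and H3-6 go beyond H1. We show that neither can be deleted, and that randomization cannot be avoided.

H3-5 holds when $J$ is Hurwitz, that is, when the law $u=\gamma y$ is itself exponentially stabilizing. It is necessary for conclusion 2:

- If $Jx=0$ with $x\ne0$, then $(x,\gamma Cx,\dots,\gamma Cx)$ is fixed by $F$ and annihilated by $E$.
- If $\mu$ is an uncontrollable eigenvalue of $(J,c)$ or an unobservable one of $(C,J)$, then $e^{u^\star\mu T}$ is one of $(F,G)$ or $(E,F)$.

So when H3-5 fails, no matrix $M$ is Schur.

The next two results construct the unknown function along the trajectory, in the spirit of the impossibility theorems surveyed in [5]. In both, a controller is a causal measurable rule that produces a nonnegative, locally bounded input. The first shows that H3-6 cannot even be replaced by the absence of blow-up.

**Proposition 1.** *Let $d>0$. Consider any controller, possibly randomized, with continuous access to $y(t-d)$. There is a smooth $\psi$ such that the scalar system $\dot x=-ux+\psi(x)$ satisfies H1 and H3-5 and has no blow-up under any input $u\ge0$, yet the controlled solution from $x(0)=1$ tends to infinity with probability at least $1/2$.*

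**Proof.** Take $\psi(x)=xg(\ln x)$ with $g>0$, so that $\frac d{dt}\ln x=g(\ln x)-u$. H1 holds with $\beta_m=0$, and $J=-1$. We shall choose numbers $8/d\le g_0\le g_1\le\cdots$, and we set $\ell_0=-1$ and $\ell_{k+1}=\ell_k+g_kd/4$. The function $g$ is smooth and nondecreasing. It equals $g_0$ on $(-\infty,\ell_1]$ and $g_k$ on $[\ell_k+1,\ell_{k+1}]$. Crossing each of the latter intervals takes time at least $d/8$, so there is no blow-up.

Let $t_k$ and $s_k$ be the first times at which $\ln x\ge\ell_k$ and $\ln x\ge\ell_k+1$. Because of the delay, $t_k$ and the input on $[0,t_k+d]$ do not depend on $g_k,g_{k+1},\dots$. We can therefore choose $g_k$ inductively so that
$$\mathbb P\Big(t_k<\infty,\ \sup_{[t_k,t_k+d]}u>g_k/2\Big)\le2^{-k-2}.$$
With probability at least $1/2$, none of these events occurs.

In that case, suppose $s_k\le t_k+d/4<\infty$, as holds for $k=0$. On $[s_k,t_k+d]$, $\ln x$ increases at speed at least $g_k/2$. Hence $s_{k+1}\le s_k+d/2$ and $s_{k+1}\le t_{k+1}+2/g_k\le t_{k+1}+d/4$. By induction, $x$ increases to infinity. ∎

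**Proposition 2.** *Let $\gamma>0$ and $d\ge0$. No deterministic controller that takes finitely many readings in bounded time achieves $x\to x^\star$ for all systems satisfying H3 and all $x(0)\gg0$. This holds even if $f$, $c$, $d$ and $x(0)$ are known.*

**Proof.** Take $f=(-x_1,\,x_1-x_2)$ and $c=x(0)=(2,1)$. By Proposition 3 below, H3 holds for every smooth $\psi$ that is positive for $x\gg0$ and has at most linear growth.

Suppose the controller succeeds for $\psi\equiv1$. Let $u$ be its input, and let $0<s_1<s_2<\cdots$ be the positive instants whose output it reads. We have $u=2/x_1-\frac d{dt}\ln x_1$, and $x_1$ has a positive limit. So there is $\delta\in(0,1)$ with $\int_t^{t+\delta}u\le1/16$ for all $t$.

Put $\Lambda=2/\delta$. Choose disjoint windows $[s_k-\delta_k,s_k+\delta_k]\subset(0,\infty)$ of total length at most $\delta/2$. Now apply the same $u$ with another $\psi$. The variable $\sigma=2-x_1/x_2$ starts at $0$, stays in $[0,2)$, and satisfies
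$$\dot\sigma=u(2-\sigma)^2-\sigma y/x_2\le4u-\sigma y/x_2.$$
As long as $y\ge1$, and $y=\Lambda x_2$ outside the windows, we get $\sigma(t+\delta)\le\sigma(t)/2+1/4$. Hence $\sigma\le1/2$ at multiples of $\delta$, and $\sigma\le3/4$ in between. So $x_1\ge x_2$ and $\dot x_2\ge1$.

Start from $\psi=\Lambda x_2$, and cut one smooth notch for each $k$ in turn, keeping $1\le\psi\le\Lambda x_2$ for $x_2\ge1$. With $\ell=x_2(s_k-\delta_k)$:

- let $\psi$ descend to $1$ on $[\ell,\ell+\delta_k/2]$;
- keep it equal to $1$ up to the resulting value $\ell'=x_2(s_k)\ge\ell+\delta_k$;
- let it return to $\Lambda x_2$ on $[\ell',\ell'+\delta_k/2]$.

Since $\dot x_2\ge1$, each notch is crossed within its window and is never revisited. The notches do not accumulate, so $\psi$ is smooth. All readings equal $1$, so the controller does produce the input $u$. Yet $x_2\to\infty$. ∎

## 4 Sufficient conditions to verify H3

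### 4.1 Useful known results

A matrix is *Metzler* if its off-diagonal entries are nonnegative. We use two facts [11, 4]. A Metzler matrix $J$ is Hurwitz if $Jx\ll0$ for some $x\gg0$. If it is Hurwitz, then $\Sigma J+J^\top\Sigma$ is negative definite for some positive diagonal matrix $\Sigma$.

The following hypotheses concern cooperative systems [6]. It is proved in [13] that they imply H1.

**Hypotheses H2** [13]. H1-1 holds, $f(0)\ge0$, and $Df(x)$ is Metzler. Moreover $Df(x)\ge Df(x')$ whenever $0\le x\le x'$. There is $\beta_m\ge0$ such that, for all $\beta>\beta_m$, we have $\beta f(0)+c\gg0$, and $\beta f+c$ has a zero $x^\star_\beta\gg0$.

### 4.2 Sufficient conditions

**Proposition 3.** *Assume H2 and $\gamma>\beta_m$. Then H3-1 to H3-5 hold. If moreover $\psi(x)\le K(1+|x|)$, then H3-6 holds, and Theorem 1 applies.*

**Proof.** H3-1 to H3-4 follow from H1. Since $Df$ is nonincreasing,
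$$\gamma Jx^\star\le\gamma\big(f(x^\star)-f(0)\big)=-c-\gamma f(0)\ll0.$$
So $J$ is Hurwitz, as already observed in [13], and H3-5 holds.

Choose a positive diagonal $\Sigma$ and $a>0$ with $v^\top\Sigma Jv\le-a\,v^\top\Sigma v$ for all $v$. Set $v=(x-x^\star)^+$ componentwise, and $V=(1+v^\top\Sigma v)^{1/2}$. This function is $C^1$, has bounded gradient, and satisfies $|x|\le KV$ on $\mathbb R^n_+$.

If $v_i>0$, then $x\le x^\star+v$, with equality in the $i$-th component. Since $Df$ is Metzler and nonincreasing,
$$f_i(x)\le f_i(x^\star+v)\le f_i(x^\star)+(Jv)_i.$$
Therefore
$$\mathcal L_fV=\frac{v^\top\Sigma f(x)}{V}\le K-a\,\frac{V^2-1}{V}\le K+a-aV.$$
The other two inequalities of H3-6 follow from the bounded gradient and the linear growth of $\psi$. ∎

## 5 Illustrative examples

The first three examples are those of [13], where H2 is checked. In each we take $\gamma>\beta_m$, so only H3-6 remains to be verified.

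**Example 1 (Bi-stability).** In the anaerobic digester, $\psi=\mu(x_1)x_2$ with a bounded Haldane function $\mu$. Proposition 3 applies.

**Example 2 (Limit cycle).** In the Goodwin-type model, $\psi=1/(1+x_3^{80})$ is bounded. Proposition 3 applies again.

**Example 3 (Chaos).** In the autocatalator,
$$f=\Big(-x_1+k_2x_3+k_2(k_3-k_4),\ \frac{x_1-x_2}{k_1},\ x_2-x_3+k_4\Big),\qquad c=\Big(-1,\frac1{k_1},0\Big),$$
with $k_1>0$, $0<k_2<1$ and $k_3>k_4>0$. The rate $\psi=x_1x_2^2$ is cubic. Take $k_2<\lambda'<\lambda<1$ and $V=x_1+k_1\lambda x_2+\lambda'x_3$. Then
$$\mathcal L_fV=\text{const}-(1-\lambda)x_1-(\lambda-\lambda')x_2-(\lambda'-k_2)x_3,\qquad\mathcal L_cV=\lambda-1<0.$$
So H3-6 holds whatever the growth of $\psi$. This chaotic reactor is thus regulated from arbitrarily rare and arbitrarily old readings.

**Example 4 (Failure of the proportional law).** Let $g(s)=2+\tanh(20(s-3))$ and
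$$f=\big(-x_1g(x_3),\ 1+x_1-x_2,\ 1+x_2-x_3\big),\qquad c=(1,0,0),\qquad\gamma=\tfrac12.$$
Let $\psi=\psi(x_3)$ have at most linear growth, with $\psi(0)\ge0$ and $\psi'>0$. Then $x^\star=(1,2,3)$, and $J$ has characteristic polynomial $\lambda^3+4\lambda^2+5\lambda+22$. Since $4\cdot5<22$, H1-3 fails at this gain. The law $u=\gamma y$ makes $x^\star$ unstable, even with perfect measurements.

Nevertheless H3 holds, so Theorem 1 applies.

- H3-1 and H3-2 are immediate.
- For H3-3, use $u=\psi/g(x_3)$. In the time $\int\psi\,dt$ we get $x_1'=1-x_1$. Since $1<g<3$, the variables $x_2$ and $x_3$ then converge in turn to $2$ and $3$.
- On an invariant set as in H3-4, $x_3$ is constant, hence so are $x_2$ and $x_1$. Then $x_1g(x_1+2)=2$, which forces $x=x^\star$.
- $J$ is invertible, $(J,c)$ is controllable and $(C,J)$ is observable.
- $V=4x_1+2x_2+x_3$ satisfies $\mathcal L_fV\le3-V/2$ and $\mathcal L_cV=4$, which gives H3-6.

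## 6 Discussion

Continuous measurement of the unknown rate is not needed to reach the equilibrium of [13]. Under H3, neither the sampling rate nor the delay limits global regulation, and this covers all the examples of [13]. Theorem 2 also removes the set point bias, although by a different law from the one in [12].

These results establish what is possible with very little information; they are not a practical design. The search may be very long, the flush inputs are large, and the readings are assumed exact. Local stability is proved for the final linear law, not for the search as a whole. With continuous, undelayed measurements, the theorem of [13] needs neither H3-5 nor H3-6, and its law remains preferable where it applies. We do not know whether non-exponential convergence can be obtained from sparse readings without H3-5. Noisy readings and bounded inputs are the other natural questions.

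## References

1. M. Borisov, N. Dimitrova, M. Krastanov. Model-based stabilization of a fermentation process using output feedback with discrete time delay. In *Numerical Methods and Applications*, LNCS, Springer, 2019.
2. N. Dimitrova, M. Krastanov. Adaptive asymptotic stabilization of a bioprocess model with unknown kinetics. *Int. J. Numer. Anal. Model. Ser. B*, 2:200–214, 2011.
3. J. L. Doob. *Stochastic Processes*. Wiley, 1953.
4. L. Farina, S. Rinaldi. *Positive Linear Systems*. Wiley, 2000.
5. L. Guo. Exploring the capability and limits of the feedback mechanism. *Proc. ICM 2002*; arXiv:math/0305011.
6. M. W. Hirsch. Systems of differential equations which are competitive or cooperative I. *SIAM J. Math. Anal.*, 13:167–179, 1982.
7. A. Ilchmann. Universal adaptive stabilization of nonlinear systems. *Dynamics and Control*, 7:199–213, 1997.
8. R. E. Kalman, Y. C. Ho, K. S. Narendra. Controllability of linear dynamical systems. *Contrib. Differential Equations*, 1:189–213, 1963.
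9. I. Karafyllis, M. Krstic. Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold. arXiv:1012.2316.
10. I. Karafyllis, M. Krstic. Sampled-data stabilization of nonlinear delay systems with a compact absorbing set. arXiv:1502.00765.
11. D. G. Luenberger. *Introduction to Dynamic Systems*. Wiley, 1979.
12. L. Mailleret, O. Bernard, J.-P. Steyer. Nonlinear adaptive control for bioreactors with unknown kinetics. *Automatica*, 40:1379–1385, 2004.
13. L. Mailleret, J.-L. Gouzé, O. Bernard. Global stabilization of a class of partially known positive systems. arXiv:math/0607466, 2006. Journal version in *Automatica*, 44, 2008.
14. B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.*, 6:87–91, 1985.
15. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712, 1990.
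16. G. Savoglidis, C. Kravaris. Constant-yield control of continuous bioreactors. *Chem. Eng. J.*, 228, 2013.
17. H. S. Shapiro, R. A. Silverman. Alias-free sampling of random noise. *J. SIAM*, 8:225–248, 1960.
18. S. Townley. Topological aspects of universal adaptive stabilization. *SIAM J. Control Optim.*, 34, 1996.
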